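# A short convergence proof for the generalized Lanczos trust-region method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Lanczos trust-region (GLTR) method solves a large trust-region subproblem by restricting it to Krylov subspaces. Feng and Wu [arXiv:2207.12674] proved bounds, valid at every step, for its residual, its approximate solution and its Lagrange multiplier. We give simpler proofs with the same or smaller constants. First, the a priori residual and angle bounds follow from locating the vertex of a parabola, which also removes a factor from each. Second, the multiplier bound follows from one orthogonality relation of the conjugate gradient method, by completing a square. No moment matching or eigenvalue interlacing is needed. Third, both arguments carry over to cubic regularization. An explicit example shows that the leading constants in the three trust-region bounds cannot be lowered.

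## 1. Introduction

Given a symmetric matrix $A\in\mathbb R^{n\times n}$, a vector $g\ne0$ and a radius $\Delta>0$, the *trust-region subproblem* (TRS) is

$$
\min_{\|x\|\le\Delta}\Big\{f(x)=\tfrac12x^TAx+g^Tx\Big\}.\tag{1.1}
$$

It defines the step of a trust-region method and also occurs in the regularization of ill-posed problems [4]. Small instances can be solved by factorizations [12]. For large ones, the GLTR method of Gould, Lucidi, Roma and Toint [6] minimizes $f$ over the feasible part of a $k$-dimensional Krylov subspace. This gives approximations $x_k,\lambda_k$ to the solution $x_*$ and its multiplier $\lambda_*$.

Zhang, Shen and Li [14] bounded the errors in the objective value and in the solution. Carmon and Duchi [1] obtained linear and sublinear rates for the objective value, and Gould and Simoncini [7] treated the residual. Z. Jia and Wang [10] proved an asymptotic bound for the multiplier, and X. Jia et al. [9] bounded the multiplier error for cubic regularization. Feng and Wu [5] sharpened several of these results. In particular, they bounded $\lambda_*-\lambda_k$ at every step, with the square of the conjugate gradient (CG) rate. We know of no other proof of that bound. The recent near-optimality results of Chen and Persson [3] concern a fixed matrix function, whereas the shift in GLTR changes with $k$.

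This paper contributes the following.

- First, we prove the residual and angle bounds of [5, Theorem 3.1] in a slightly stronger form (Theorem 3.1).
- Second, we prove the multiplier bound of [5, Theorem 4.1] from a single identity for the CG iterate (Lemma 4.1 and Theorem 4.1). This is the main simplification. The same approach gives [5, Theorem 4.2], on the factor appearing in that bound.
- Third, we recover the cubic regularization bounds of [5, Section 5] (Theorem 5.1).

Apart from the Lanczos relation and elementary properties of Chebyshev polynomials, we quote only the classical optimality conditions. No result of [5] is used.

Section 2 fixes the setting and states the theorem to be proved. Section 3 treats the residual and the angle, Section 4 the multiplier, and Section 5 cubic regularization. Section 6 gives the example, and Section 7 concludes.

We write $\|\cdot\|$ for the Euclidean norm, $\|x\|_H=(x^THx)^{1/2}$ for $H\succ0$, and $e_i$ for the coordinate vectors. We put $\sin\angle(x,y)=\min_\tau\|x-\tau y\|/\|x\|$ and $\mathcal K_j(H,b)=\operatorname{span}\{b,Hb,\dots,H^{j-1}b\}$, with $\mathcal K_0=\{0\}$. Finally, $\mathcal P_j^1$ is the set of real polynomials of degree at most $j$ with $p(0)=1$, and $0^0=1$.

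## 2. Preliminaries

### 2.1. Solutions of the subproblem

**Theorem 2.1** ([4, 12]). *A feasible $x_*$ solves (1.1) if and only if, for some $\lambda_*\ge0$,*

$$
(A+\lambda_*I)x_*=-g,\qquad \lambda_*(\Delta-\|x_*\|)=0,\qquad A+\lambda_*I\succeq0 .
$$

As in [5], we work throughout in the *easy case* with a boundary solution:

$$
B:=A+\lambda_*I\succ0,\qquad Bx_*=-g,\qquad \|x_*\|=\Delta.\tag{2.1}
$$

In [5], $B$, $x_*$ and $\lambda_*$ are called $A_{opt}$, $x_{opt}$ and $\lambda_{opt}$.

### 2.2. The GLTR method

Let $k_{\max}$ be the step at which the Lanczos process for $(A,g)$ terminates, and fix $1\le k\le k_{\max}$. The process produces an orthonormal basis $Q_k$ of $\mathcal K:=\mathcal K_k(A,g)=\mathcal K_k(B,g)$ with

$$
AQ_k=Q_kT_k+\beta_kq_{k+1}e_k^T,\qquad g=\|g\|Q_ke_1 .
$$

Here $T_k=Q_k^TAQ_k$ is irreducible and tridiagonal, $\beta_k\ge0$, and $q_{k+1}$ is a unit vector orthogonal to $\mathcal K$. The last term of the relation is absent when $k=k_{\max}$.

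The GLTR iterate $x_k=Q_kh_k$ minimizes $f$ over $\{x\in\mathcal K:\|x\|\le\Delta\}$. Theorem 2.1, applied to the reduced problem, gives $\lambda_k\ge0$ with

$$
(T_k+\lambda_kI)h_k=-\|g\|e_1,\qquad \lambda_k(\Delta-\|x_k\|)=0,\qquad T_k+\lambda_kI\succ0.\tag{2.2}
$$

The matrix is nonsingular because a null vector would have first entry zero by the first equation, and would then vanish by irreducibility. The Lanczos relation gives the residual

$$
r_k:=(A+\lambda_kI)x_k+g=\beta_k(e_k^Th_k)\,q_{k+1}\ \perp\ \mathcal K.\tag{2.3}
$$

### 2.3. Existing results

Let $\kappa$ and $\kappa_k$ be the condition numbers of $B$ and $T_k+\lambda_kI$. Put

$$
t=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad t_k=\frac{\sqrt{\kappa_k}-1}{\sqrt{\kappa_k}+1},\qquad \varepsilon_k=\operatorname{dist}(x_*,\mathcal K),
$$

$$
s_k=\frac{\Delta^2}{\|g\|^2\,e_1^T(T_k+\lambda_*I)^{-3}e_1},\qquad
\gamma_k=1+\frac{2k\sqrt\kappa}{\|B\|}\,\frac{\|x_*\|_B^2}{\Delta^2}.
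$$

**Theorem 2.2** (Feng and Wu [5, Theorems 3.1 and 4.1]). *Assume (2.1) and $\|x_k\|=\Delta$. Then*

$$
\|r_k\|\le\min\Big\{2\|B\|\sqrt{\Delta^2+\varepsilon_k^2}\;t^k,\ \ 2\beta_k\Delta\,t_k^{k-1}\Big\},\tag{2.4}
$$

$$
\sin\angle(x_*,x_k)\le2\sqrt{\kappa\,(1+\varepsilon_k^2/\Delta^2)}\;t^k,\tag{2.5}
$$

$$
0\le\lambda_*-\lambda_k\le2s_k\gamma_k\,t^{2k}.\tag{2.6}
$$

We prove all three statements without assuming $\|x_k\|=\Delta$.

## 3. Upper bounds on $\|(A+\lambda_kI)x_k+g\|$ and $\sin\angle(x_*,x_k)$

We need the usual Chebyshev polynomial of CG theory, together with its slope at the origin.

**Lemma 3.1.** *Let $H\succ0$ have condition number $\kappa_H$, and let $t_H=(\sqrt{\kappa_H}-1)/(\sqrt{\kappa_H}+1)$. For each $j\ge0$ there is $p\in\mathcal P_j^1$, all of whose zeros are positive, such that*

$$
\|p(H)\|\le2t_H^j,\qquad 0\le-p'(0)\le\frac{j\sqrt{\kappa_H}}{\|H\|}.
$$

*In particular, every vector $w$ satisfies*

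$$
\operatorname{dist}\big(w,\mathcal K_j(H,Hw)\big)\le2t_H^j\|w\|.\tag{3.1}
$$

*Proof.* Let $m\le L$ be the extreme eigenvalues of $H$. If $m=L$, take $p(z)=(1-z/L)^j$. Otherwise put $\omega=-\ln t_H$, so that $\cosh\omega=\frac{L+m}{L-m}$ and $\sinh\omega=\frac{2\sqrt{Lm}}{L-m}$. Let $C_j$ be the Chebyshev polynomial, for which $C_j(\cosh\theta)=\cosh j\theta$, and take

$$
p(z)=\frac1{\cosh j\omega}\,C_j\Big(\frac{L+m-2z}{L-m}\Big).
$$

Its zeros lie in $[m,L]$, and on that interval $|p|\le1/\cosh j\omega\le2t_H^j$. Since $C_j'(\cosh\omega)=j\sinh j\omega/\sinh\omega$, we have $-p'(0)=j\tanh(j\omega)/\sqrt{Lm}$, which gives the slope bound. Finally, (3.1) holds because $w-p(H)w\in\mathcal K_j(H,Hw)$. ∎

Taking $H=B$ and $w=x_*$ gives $\varepsilon_k\le2\Delta t^k$.

**Theorem 3.1.** *Under (2.1),*

$$
\|r_k\|\le\|B\|\varepsilon_k\le2\|B\|\Delta\,t^k,\qquad \|r_k\|\le2\beta_k\|x_k\|\,t_k^{k-1},\tag{3.2}
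$$

$$
\sin\angle(x_*,x_k)\le\frac{\|x_k-x_*\|}{\Delta}\le\frac{\sqrt\kappa\,\varepsilon_k}{\Delta}\le2\sqrt\kappa\,t^k.\tag{3.3}
$$

*Proof.* Let $P=Q_kQ_k^T$ and $c=\|Px_*\|/\Delta$. Then $0<c\le1$, since $g^TPx_*=g^Tx_*=-\|x_*\|_B^2\ne0$. The vector $y=Px_*/c\in\mathcal K$ satisfies

$$
\|y\|=\Delta,\qquad \|y-cx_*\|^2=\Delta^2(1-c^2)=\varepsilon_k^2,\qquad y^TBx_*=-g^Ty=\|x_*\|_B^2/c .
$$

By the last equality, the parabola $\tau\mapsto\|y-\tau x_*\|_B^2$ has its vertex at $\tau=1/c$. As $c\le1\le1/c$,

$$
\|y-x_*\|_B^2\le\|y-cx_*\|_B^2\le\|B\|\varepsilon_k^2 .
$$

From (2.1), every $x$ satisfies

$$
f(x)-f(x_*)=\tfrac12\|x-x_*\|_B^2+\tfrac12\lambda_*(\Delta^2-\|x\|^2).\tag{3.4}
$$

The last term is nonnegative at $x_k$ and zero at $y$. Hence $f(x_k)\le f(y)$ gives

$$
\|x_k-x_*\|_B^2\le\|B\|\varepsilon_k^2 ,\tag{3.5}
$$

and (3.3) follows. By (2.3), $r_k=(I-P)B(x_k-x_*)$, so $\|r_k\|\le\|B\|^{1/2}\|x_k-x_*\|_B\le\|B\|\varepsilon_k$.

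For the remaining bound, take $H=T_k+\lambda_kI$, $w=h_k$ and $j=k-1$ in (3.1). Every vector of $\mathcal K_{k-1}(H,e_1)$ has last entry zero, so $|e_k^Th_k|\le2t_k^{k-1}\|h_k\|$. Now use (2.3). ∎

**Remark 3.1.** This proves (2.4) and (2.5) with the factor $\sqrt{1+\varepsilon_k^2/\Delta^2}$ removed. Comparing $x_k$ with a rescaled Krylov vector is an established device [1, 14]. The vector $y$ and the passage from the energy norm to the residual and the angle are as in [5], and the last paragraph of the proof condenses an argument given there. The new step is the parabola, which replaces the expansion and estimation of $\|y-x_*\|^2$.

## 4. Non-asymptotic bounds on $\lambda_*-\lambda_k$

Following [5, 10], we introduce the $k$th CG iterate for $Bx=-g$. Put

$$
\tilde x=-\|g\|\,Q_k(T_k+\lambda_*I)^{-1}e_1,\qquad d=x_*-\tilde x,\qquad D=\|x_*\|^2-\|\tilde x\|^2 .
$$

Since $Q_k^TBQ_k=T_k+\lambda_*I$, we have $Q_k^TBd=0$. Thus $\tilde x$ is the $B$-orthogonal projection of $x_*$ onto $\mathcal K$, and for all $v\in\mathcal K$,

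$$
d^TBv=0,\qquad d^TBx_*=\|d\|_B^2,\qquad \|d\|_B\le\|x_*-v\|_B.\tag{4.1}
$$

The difficulty is to show that $D$ decays at the rate $t^{2k}$, although $d$ decays only at the rate $t^k$. The following identity does this, because every term on its right-hand side is quadratic in an error.

**Lemma 4.1.** *Let $p\in\mathcal P_k^1$, $u=p(B)x_*$ and $a=-p'(0)$. Then*

$$
D=\|u\|^2-\|u-d\|^2+2a\|d\|_B^2.\tag{4.2}
$$

*Consequently, $0\le D\le4\Delta^2\gamma_k\,t^{2k}$.*

*Proof.* Write $p(z)=1-az+z^2q(z)$ and $v=q(B)g\in\mathcal K$. Since $Bx_*=-g$, (4.1) gives

$$
x_*-u=B(ax_*+v),\qquad d^T(x_*-u)=a\|d\|_B^2.\tag{4.3}
$$

Therefore

$$
D=2d^Tx_*-\|d\|^2=2d^Tu-\|d\|^2+2a\|d\|_B^2 ,
$$

and completing the square gives (4.2).

For the upper bound, take $p$ from Lemma 3.1 with $H=B$ and $j=k$. As $x_*-u\in\mathcal K$, we have $\|d\|_B\le\|u\|_B$. Hence

$$
D\le\|u\|^2+2a\|u\|_B^2\le4t^{2k}\Big(\Delta^2+\frac{2k\sqrt\kappa}{\|B\|}\|x_*\|_B^2\Big)=4\Delta^2\gamma_k\,t^{2k}.
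$$

For the lower bound, $\tilde x\in\mathcal K$ gives $d=\pi(B)x_*$ for some $\pi\in\mathcal P_k^1$. The zeros of $\pi$ are positive. Indeed, if $\pi(z)=(z-\zeta)\rho(z)$ with $\zeta\in\mathbb C$, then $w=\rho(B)g$ is nonzero because $\dim\mathcal K=k$, and $w^*(B-\zeta I)w=-w^*Bd=0$ by (4.1). Thus $\pi'(0)\le0$, and (4.2) with $p=\pi$ reads $D=\|d\|^2-2\pi'(0)\|d\|_B^2\ge0$. ∎

The multiplier bound now follows from a tangent line inequality.

**Theorem 4.1.** *Under (2.1), $\ 0\le\lambda_*-\lambda_k\le2s_k\gamma_k\,t^{2k}$.*

*Proof.* Consider $\psi(\lambda)=\|g\|^2e_1^T(T_k+\lambda I)^{-2}e_1$ on the half-line where $T_k+\lambda I\succ0$. This half-line contains $\lambda_k$ and $\lambda_*$. Diagonalizing $T_k$ shows that $\psi$ is strictly decreasing and convex. By the definitions,

$$
\psi(\lambda_k)=\|x_k\|^2,\qquad \psi(\lambda_*)=\Delta^2-D,\qquad \psi'(\lambda_*)=-2\Delta^2/s_k .
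$$

If $\lambda_k>\lambda_*$, then $\lambda_k>0$ and $\|x_k\|^2<\Delta^2-D\le\Delta^2$, contradicting (2.2). So $\lambda_k\le\lambda_*$. By convexity,

$$
\Delta^2\ge\psi(\lambda_k)\ge\Delta^2-D+\frac{2\Delta^2}{s_k}(\lambda_*-\lambda_k).\tag{4.4}
$$

Hence $\lambda_*-\lambda_k\le s_kD/(2\Delta^2)\le2s_k\gamma_kt^{2k}$ by Lemma 4.1. ∎

This completes the proof of Theorem 2.2.

**Remark 4.1.** The reduction to $D$ is due to Feng and Wu, and a Chebyshev slope also appears in their proof. They bound $D$ through three lemmas [5, Lemmas 4.1–4.3], in the following steps:

1. Match the moments of $B$ and $T_k+\lambda_*I$ up to order $2k-2$.
2. Build an approximation of $z^{-2}$ from a Chebyshev polynomial of degree $2k$.
3. Estimate its error on both spectra, using interlacing.
4. Identify a leftover term with the CG error and bound it separately.

Identity (4.2) replaces these steps. It involves only $B$ and a polynomial of degree $k$, and the exponent $2k$ comes from squaring a norm.

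The use of orthogonality in (4.3) is in the spirit of Aubin–Nitsche duality. Other relations between the Euclidean and energy errors of CG go back to Hestenes and Stiefel [8]. The inequalities $D\ge0$ and $\lambda_k\le\lambda_*$ are known from [13] and [11], respectively.

Feng and Wu also show that $s_k$ approaches $s_*:=\Delta^2/(g^TB^{-3}g)$, which they denote by $s(\lambda_{opt})$. This is not needed for Theorem 2.2, but it too follows from (4.3).

**Theorem 4.2.** *Under (2.1), $s_{k_{\max}}=s_*$ and*

$$
0\le1-\frac{s_*}{s_k}\le4\Big(1+\frac{2k\sqrt\kappa}{\|B\|}\,s_*\gamma_k\Big)t^{2k}.\tag{4.5}
$$

*Proof.* Put $G=Q_k(T_k+\lambda_*I)^{-1}Q_k^T\succeq0$ and

$$
F=x_*^TB^{-1}x_*-\tilde x^TG\tilde x=\frac{\Delta^2}{s_*}-\frac{\Delta^2}{s_k}.
$$

For $p\in\mathcal P_k^1$, keep $u,a,q,v$ as in Lemma 4.1 and put $w=x_*-u$. The matrix $GB$ fixes every vector of $\mathcal K$ and maps $x_*$ to $\tilde x$. So (4.3) gives $B^{-1}w=ax_*+v$ and $Gw=a\tilde x+v$. Since $u=x_*-w$ and $u-d=\tilde x-w$,

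$$
\begin{aligned}
x_*^TB^{-1}x_*&=u^TB^{-1}u+(2x_*-w)^T(ax_*+v),\\
\tilde x^TG\tilde x&=(u-d)^TG(u-d)+(2\tilde x-w)^T(a\tilde x+v).
\end{aligned}
$$

The two final products differ by $2aD+2d^Tv-a\,d^Tw$. We have $d^Tw=a\|d\|_B^2$ by (4.3). Also $v-q(0)g\in B\mathcal K$, so $2d^Tv=-p''(0)\|d\|_B^2$ by (4.1). Therefore

$$
F=u^TB^{-1}u-(u-d)^TG(u-d)+2aD-\big(a^2+p''(0)\big)\|d\|_B^2.\tag{4.6}
$$

If all zeros $\zeta_i$ of $p$ are positive, then $a=\sum_i\zeta_i^{-1}$ and $p''(0)=\sum_{i\ne j}(\zeta_i\zeta_j)^{-1}\in[0,a^2]$. This applies to both polynomials used in Lemma 4.1.

The Chebyshev polynomial gives $F\le4t^{2k}\Delta^2/s_*+2aD$. Multiplying by $s_*/\Delta^2$ and inserting the bounds on $a$ and $D$ proves the upper bound in (4.5).

The choice $p=\pi$ gives $u=d$ and $D\ge2a\|d\|_B^2$, so $F\ge(3a^2-\pi''(0))\|d\|_B^2\ge0$. If $k=k_{\max}$, then $\mathcal K$ is invariant under $B$ and contains $x_*$. Thus $d=0$, and the same choice gives $F=0$. ∎

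**Remark 4.2.** This is [5, Theorem 4.2] with the coefficient $2k+1$ lowered to $2k$.

## 5. The Krylov subspace method for cubic regularization

For $\sigma>0$, consider the minimization of $f_\sigma(x)=f(x)+\frac\sigma3\|x\|^3$ over $\mathbb R^n$. A vector $x_*$ is a global minimizer if and only if $(A+\mu_*I)x_*=-g$ and $A+\mu_*I\succeq0$, where $\mu_*=\sigma\|x_*\|$ [2, Theorem 3.1].

Assume the easy case $A+\mu_*I\succ0$. As observed in [1], $x_*$ then solves (1.1) with $\Delta=\|x_*\|$ and $\lambda_*=\mu_*$. We take $B,t,\varepsilon_k,s_k,\gamma_k,\psi$ and $D$ from that TRS.

Let $x_k^\sigma=Q_kh_k^\sigma$ minimize $f_\sigma$ over $\mathcal K$, and put $\mu_k=\sigma\|x_k^\sigma\|$. As in Section 2.2, $(T_k+\mu_kI)h_k^\sigma=-\|g\|e_1$ and $T_k+\mu_kI\succ0$, and (2.3) holds for $x_k^\sigma,\mu_k$. Define $t_{\sigma,k}$ like $t_k$, with $\mu_k$ in place of $\lambda_k$.

**Theorem 5.1.** *In the easy case,*

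$$
\|(A+\mu_kI)x_k^\sigma+g\|\le\min\big\{2\|B\|\Delta\,t^k,\ \ 2\beta_k\|x_k^\sigma\|\,t_{\sigma,k}^{k-1}\big\},
$$

$$
0\le\mu_*-\mu_k\le2s_k\gamma_k\,t^{2k},\qquad 0\le\mu_*^3-\mu_k^3\le6\sigma^2\Delta^2s_k\gamma_k\,t^{2k}.
$$

*Proof.* Adding the cubic terms to (3.4) gives

$$
f_\sigma(x)-f_\sigma(x_*)=\tfrac12\|x-x_*\|_B^2+\tfrac\sigma6(\|x\|-\Delta)^2(2\|x\|+\Delta).
$$

The last term is nonnegative, and it vanishes at the vector $y$ in the proof of Theorem 3.1. Thus (3.5) holds for $x_k^\sigma$, and the rest of that proof gives both residual bounds.

If $\mu_k>\mu_*$, then $\|x_k^\sigma\|^2=\psi(\mu_k)<\psi(\mu_*)\le\Delta^2$. This means $\mu_k<\mu_*$, a contradiction. Hence $\mu_k\le\mu_*$ and $\psi(\mu_k)=\mu_k^2/\sigma^2\le\Delta^2$. So (4.4) holds with $\mu_k$ in place of $\lambda_k$, and the bound on $\mu_*-\mu_k$ follows. Finally, $\mu_*^3-\mu_k^3\le3\sigma^2\Delta^2(\mu_*-\mu_k)$. ∎

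**Remark 5.1.** This contains Theorems 5.4 and 5.5 and Corollary 5.1 of [5].

## 6. An example

Numerical comparisons with earlier bounds can be found in [5]. Here we give an example that can be solved by hand. For $0<\eta<1$, let

$$
A=\begin{pmatrix}0&-\eta\\-\eta&0\end{pmatrix},\qquad g=-(1-\eta^2)e_1,\qquad \Delta=\sqrt{1+\eta^2}.
$$

Then $\lambda_*=1$, $x_*=(1,\eta)^T$, $\|B\|=1+\eta$ and $\kappa=(1+\eta)/(1-\eta)$. The first step gives $x_1=\Delta e_1$ and $\lambda_1=(1-\eta^2)/\Delta$. As $\eta\to0$, we have $t\sim\eta/2$, $s_1\to1$ and $\gamma_1\to3$.

| Quantity | Exact value | Upper bound |
|---|---|---|
| $\Vert r_1\Vert$ | $\eta\Delta\sim\eta$ | $2\Vert B\Vert\Delta t\sim\eta$ |
| $\sin\angle(x_*,x_1)$ | $\eta/\Delta\sim\eta$ | $2\sqrt\kappa\,t\sim\eta$ |
| $\lambda_*-\lambda_1$ | $1-(1-\eta^2)/\Delta\sim\frac32\eta^2$ | $2s_1\gamma_1t^2\sim\frac32\eta^2$ |

Thus the leading factor $2$ cannot be replaced by a smaller absolute constant in any of these three bounds.

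## 7. Conclusion

We have proved the GLTR bounds of Feng and Wu, and their cubic counterparts, with equal or smaller constants. The a priori residual and angle bounds come from the energy estimate (3.5). The multiplier bound comes from the identity (4.2) and the convexity of $\psi$. Like the analysis in [5], ours assumes exact arithmetic and the easy case.
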